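\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\xb}{\bar x}
\newcommand{\xba}{\bar x^*}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\varco}{var\,co}
\DeclareMathOperator{\tilt}{tilt}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

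\title{On an elementary proof of the second-order characterizations of
variational convexity and tilt-stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} Gfrerer characterized variational strong convexity and
tilt-stability of prox-regular functions by point-based conditions on the
$f$-attentive coderivative and the $f$-attentive subspace containing derivative
of the subgradient mapping, and he computed the exact bounds of both properties.
We give a short, self-contained proof of this theorem in its full generality, in
particular without subdifferential continuity. A localized proximal mapping
parametrizes the subgradient graph, and every condition in the theorem amounts
to the same Lipschitz bound for this mapping. Apart from basic subdifferential
calculus, we use only Rademacher's theorem and the symmetry of second
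derivatives. The argument also yields the neighborhood-based characterizations
and the equivalence with strong metric regularity.
\par}

\section{Introduction}

A lower semicontinuous (lsc) function $f$ is variationally $s$-convex if, near a
reference point and a reference subgradient, it shares its subgradients and the
corresponding values with a minorant that becomes convex when
$\frac s2\norm{\cdot}^2$ is subtracted. The notion is due to Rockafellar
\cite{Ro19,Ro26a}. For $s\le0$ it describes prox-regularity \cite{PR96}, and for
$s>0$ it is tied to tilt-stability of local minimizers \cite{PR98}.

Gfrerer \cite[Theorem 5.1]{Gfr} proved that, for prox-regular $f$, variational
strong convexity and tilt-stability, including their exact bounds, can be read
off from generalized derivatives of $\partial f$ at the reference pair alone.
One may use either the limiting coderivative or the subspace containing (SC)
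derivative, provided that they are formed with $f$-attentive convergence. His
proof replaces $f$ by subdifferentially continuous functions and applies the
theory available for that class: the coderivative criterion of \cite{PR98}, the
formula for the exact bound from \cite{MN}, the SC criterion of \cite{GO} and the
link between tilt-stability and variational strong convexity from \cite{KMP}.
The replacement itself rests on the main theorems of \cite{Ro19,Ro26a} and on a
result about local maximal monotonicity.

Other routes have been found since. Rockafellar \cite{Ro26b} recovers Gfrerer's
criterion from the theory of generalized twice differentiability of convex
functions and their conjugates. Khanh, Mordukhovich, Phat and Viet \cite{KMPV}
obtain counterparts in terms of quadratic bundles. They pass to Hessians of the
Moreau envelope and return by epi-convergence and generalized twice
differentiability, taking the characterization in \cite{Ro26a} as given. Garrido
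\cite{Ga} derives a neighborhood-based test in Hilbert spaces from the theory of
local maximal monotonicity and strong metric regularity.

The purpose of this paper is to prove the whole theorem without any of these
results. Let $\xb=0$, and let $J(u)$ minimize
$f+\frac t2\norm{\cdot}^2-\ip{u,\cdot}$ over a small ball. If $f$ is prox-regular
at $\xb$ for $\xba$ and $t$ is large, then $u\mapsto(J(u),u-tJ(u))$ parametrizes
an $f$-attentive neighborhood of $(\xb,\xba)$ in the graph of $\partial f$. We
show that, for every $s>-t$,
\[
f\text{ is variationally $s$-convex at $\xb$ for $\xba$}
\iff J\text{ is $\tfrac1{s+t}$-Lipschitz near $\xba$.}
\]
The SC condition at level $s$ says that the limiting Jacobians of $J$ have norm
at most $1/(s+t)$. Its sufficiency thus reduces to the fact that a Lipschitz
constant can be computed from the derivative. Necessity of the coderivative
condition comes from one algebraic identity, and tilt-stability is the case
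$t=0$ of the same construction. No calculus of generalized derivatives, no
maximal monotonicity and no epi-convergence is involved.

The theorems are Gfrerer's, and the tools have a history as well. The
parametrization goes back to Minty \cite{Mi} and, for prox-regular functions, to
Poliquin and Rockafellar \cite{PR96}. SC derivatives were related to limiting
Jacobians of the proximal mapping by Gfrerer and Outrata \cite{GO}. Conjugation
over a ball, and the passage from a Lipschitz gradient of the conjugate to
quadratic growth, are familiar from work on tilt-stability \cite{PR98,DL,MN}. The
constant $1/(s+t)$ occurs in \cite{Ga}, and related formulas for Moreau envelopes
can be found in \cite{KMP} and in \cite[Section 3]{PhR} and its references. What
we contribute is a direct argument in which these tools, proved below in the form
needed, suffice for all the equivalences and formulas.

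Section 2 fixes the definitions and lists the three textbook facts that we use.
Section 3 constructs the parametrization and expresses the $f$-attentive
derivatives through it. Neighborhood-based characterizations are treated in
Section 4. Section 5 contains the main result, Theorem \ref{ThMain}, and its
companions. Theorems \ref{ThNbhd}, \ref{ThMain}, \ref{ThSMR} and Corollary
\ref{CorAll} carry the same numbers as in \cite{Gfr}.

We write $\B_\epsilon(x)$ for an open ball, $\gph$ for the graph of a mapping and
$A\succeq0$ for positive semidefiniteness. Matrices carry the spectral norm, and
$\rge(A,B):=\{(Ap,Bp)\mid p\in\R^n\}$. The infimum of the Lipschitz constants of
a mapping $F$ on neighborhoods of $u$ is $\lip F(u)$.

\section{Preliminaries}

Throughout, $f:\R^n\to(-\infty,\infty]$ is lsc, $\partial f$ is its limiting
subdifferential \cite[Definition 8.3]{RW}, and $(\xb,\xba)\in\gph\partial f$ is
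fixed. Unless another point is named, all local properties are meant at $\xb$ for
$\xba$. The truncation $\partial_\rho f$ is the mapping with graph
$\{(x,x^*)\in\gph\partial f\mid f(x)<\rho\}$.

We give $\gph\partial f$ the {\em attentive topology}, in which
$(x_k,x_k^*)$ tends to $(x,x^*)$ if
$(x_k,x_k^*,f(x_k))\to(x,x^*,f(x))$. The sets
\[
G_\epsilon:=\gph\partial_{f(\xb)+\epsilon}f\cap
\big(\B_\epsilon(\xb)\times\B_\epsilon(\xba)\big),\qquad\epsilon>0,
\]
are attentively open. Since $f$ is lsc, they form a base of attentive
neighborhoods of $(\xb,\xba)$.

\begin{definition}[\cite{PR96,Ro26a}]
For $s\in\R$, the {\em uniform quadratic growth property} $(Q_s)$ holds if there
is $\epsilon>0$ such that
\begin{equation}\label{EqQ}
f(x')\ge f(x)+\ip{x^*,x'-x}+\tfrac s2\norm{x'-x}^2
\end{equation}
for all $x'\in\B_\epsilon(\xb)$ and $(x,x^*)\in G_\epsilon$. We call $\epsilon$ a
{\em radius} for $(Q_s)$. The function $f$ is {\em prox-regular} if $(Q_s)$ holds
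for some $s$.
\end{definition}

Clearly $(Q_s)$ implies $(Q_{s'})$ for $s'<s$. Adding two instances of
\eqref{EqQ} gives
\begin{equation}\label{EqMon}
\ip{y^*-x^*,y-x}\ge s\norm{y-x}^2,\qquad(x,x^*),(y,y^*)\in G_\epsilon.
\end{equation}

\begin{definition}[\cite{Ro19,Ro26a,Gfr}]\label{DefVC}
The function $f$ is {\em variationally $s$-convex} if there are an open convex
neighborhood $U\times V$ of $(\xb,\xba)$, a number $\rho>f(\xb)$ and an lsc
function $\widehat f$ with the following properties. On $U$, the function
$\widehat f-\frac s2\norm{\cdot}^2$ is convex and $\widehat f\le f$. Moreover,
\[
\gph\partial\widehat f\cap(U\times V)=\gph\partial_\rho f\cap(U\times V),
\]
and $\widehat f(x)=f(x)$ for all $(x,x^*)$ in this set. For $s>0$ one speaks of
{\em variational strong convexity with modulus $s$}. The supremum of all
admissible $s$ is the {\em exact bound} $\varco(f;\xb|\xba)$.
\end{definition}

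\begin{definition}[\cite{PR98}]\label{DefTilt}
The point $\xb$ is a {\em tilt-stable local minimizer} of $f-\ip{\xba,\cdot}$
{\em with modulus $\kappa$} if, for some $\gamma>0$, the mapping
\[
M_\gamma(x^*):=\argmin\{f(x)-\ip{x^*,x}\mid\norm{x-\xb}\le\gamma\}
\]
is single-valued and $\kappa$-Lipschitz near $\xba$, and $M_\gamma(\xba)=\{\xb\}$.
The {\em exact bound} is $\tilt(f-\ip{\xba,\cdot};\xb):=\lip M_\gamma(\xba)$.
\end{definition}

By continuity, decreasing $\gamma$ does not change such an $M_\gamma$ near
$\xba$. Hence $\gamma$ may be taken as small as we please, and the exact bound is
the infimum of all moduli. A set-valued mapping is {\em strongly metrically
regular with modulus $\kappa$} if its inverse has a single-valued
$\kappa$-Lipschitz localization around $\xba$ for $\xb$.

\begin{definition}[{\cite[Definition 3.1]{Gfr}}]
Let $(x,x^*)\in\gph\partial f$. Below, $(x_k,x_k^*)$ ranges over the sequences in
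$\gph\partial f$ that tend attentively to $(x,x^*)$.
\begin{enumerate}
\item The {\em $f$-attentive tangent cone} $T_f(x,x^*)$ consists of all limits of
$(x_k-x,x_k^*-x^*)/\tau_k$ with $\tau_k\downarrow0$. We write $\OO_f$ for the set
of pairs at which it is an $n$-dimensional subspace.
\item The {\em $f$-attentive regular coderivative} is given by
\[
z^*\in\widehat D_f^*(\partial f)(x,x^*)(z)\iff
\ip{z^*,y}\le\ip{y^*,z}\ \text{ for all }(y,y^*)\in T_f(x,x^*).
\]
The graph of the {\em $f$-attentive limiting coderivative}
$D_f^*(\partial f)(x,x^*)$ consists of all limits of pairs
$(z_k,z_k^*)\in\gph\widehat D_f^*(\partial f)(x_k,x_k^*)$.
\item The {\em $f$-attentive SC derivative} $\Sp_f(\partial f)(x,x^*)$ consists
of all limits of subspaces $T_f(x_k,x_k^*)$ with $(x_k,x_k^*)\in\OO_f$. Here
subspaces converge if their orthogonal projections do.
\end{enumerate}
\end{definition}

As in \cite{Gfr}, these subspaces are also described by matrices. Let
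$\M_f(x,x^*)$ be the set of all pairs $(P,W)$ of symmetric $n\times n$ matrices
with
\[
P^2=P,\qquad W(I-P)=I-P,\qquad\rge(P,W)\in\Sp_f(\partial f)(x,x^*).
\]
With respect to the orthogonal decomposition of $\R^n$ into the range and the
kernel of $P$, such a pair has the form
\begin{equation}\label{EqBlock}
P=\diag(I,0),\qquad W=\diag(W_1,I).
\end{equation}
Call a subset of $\R^n\times\R^n$ {\em $s$-positive} if
$\ip{z^*,z}\ge s\norm z^2$ for all its elements $(z,z^*)$. Then
\begin{equation}\label{EqPW}
\rge(P,W)\text{ is $s$-positive}\iff PWP-sP\succeq0\iff W-sP\succeq0,
\end{equation}
because each of the three conditions says that $W_1-sI\succeq0$.

We shall use the following textbook facts.
\begin{enumerate}
\item[(F1)] A Lipschitz mapping on an open ball in $\R^n$ is differentiable
almost everywhere (Rademacher's theorem, \cite[Theorem 9.60]{RW}). If its
Jacobian has norm at most $\kappa$ wherever it exists, then the mapping is
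$\kappa$-Lipschitz, as one sees by integrating along almost every segment.
\item[(F2)] If a real function $\varphi$ is of class $C^1$ near $u$ and
$\nabla\varphi$ is differentiable at $u$, then $\nabla^2\varphi(u)$ is symmetric
\cite[(8.12.2)]{Di}.
\item[(F3)] If $g$ is of class $C^1$ and $x$ is a local minimizer of $f+g$ with
finite value, then $-\nabla g(x)\in\partial f(x)$. If
$h-\frac s2\norm{\cdot}^2$ is convex on an open convex set $U$ and $h$ is finite
at $x\in U$, then $x^*\in\partial h(x)$ if and only if
$h(x')\ge h(x)+\ip{x^*,x'-x}+\frac s2\norm{x'-x}^2$ for all $x'\in U$. See
\cite[8.8, 8.12, 10.1]{RW}.
\end{enumerate}

\section{A parametrization of the subgradient mapping and its $f$-attentive
derivatives}

Replacing $f$ by $f(\xb+\cdot)-f(\xb)$ affects none of the notions above. In this
section and in all later proofs we therefore assume that
\[
\xb=0,\qquad f(0)=0.
\]
For $\gamma>0$ and $t\ge0$ put
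\[
\varphi_t(u):=\max_{\norm x\le\gamma}
\big\{\ip{u,x}-f(x)-\tfrac t2\norm x^2\big\},\qquad u\in\R^n,
\]
and let $J_t(u)$ be the set of maximizers, which is nonempty because $f$ is lsc.
Thus $J_0=M_\gamma$. The function $\varphi_t$ is nonnegative, finite and convex,
hence continuous. Every $x\in J_t(u)$ is a subgradient of $\varphi_t$ at $u$ and
satisfies
\begin{equation}\label{EqVal}
f(x)=\ip{u,x}-\tfrac t2\norm x^2-\varphi_t(u).
\end{equation}
The first lemma does not require prox-regularity.

\begin{lemma}\label{LemConj}
Suppose that $J_t(\xba)=\{0\}$.
\begin{enumerate}
\item[(i)] Given $\epsilon>0$, we have $(x,u-tx)\in G_\epsilon$ for all $u$ near
$\xba$ and all $x\in J_t(u)$.
\item[(ii)] Let $s>-t$, and let $J_t$ be single-valued and
$\frac1{s+t}$-Lipschitz on an open ball $\Omega$ around $\xba$. Then
$J_t=\nabla\varphi_t$ on $\Omega$, and \eqref{EqQ} holds for all $(x',x,x^*)$
near $(0,0,\xba)$ such that $x=J_t(x^*+tx)$.
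\end{enumerate}
\end{lemma}

\begin{proof}
ad (i): Let $u_k\to\xba$ and $x_k\in J_t(u_k)$. By \eqref{EqVal} and lower
semicontinuity, every cluster point of the bounded sequence $x_k$ lies in
$J_t(\xba)$. Hence $x_k\to0$, and \eqref{EqVal} gives
$f(x_k)\to-\varphi_t(\xba)=0$. Once $\norm{x_k}<\gamma$, (F3) gives
$u_k-tx_k\in\partial f(x_k)$. So $(x_k,u_k-tx_k)\in G_\epsilon$ for large $k$.

ad (ii): For $u,u'\in\Omega$ the subgradient inequality yields
\[
0\le\varphi_t(u')-\varphi_t(u)-\ip{J_t(u),u'-u}\le\ip{J_t(u')-J_t(u),u'-u}.
\]
Thus $\nabla\varphi_t=J_t$, and integration along the segment from $u$ to $u'$
gives
\[
\varphi_t(u')\le\varphi_t(u)+\ip{J_t(u),u'-u}+\tfrac1{2(s+t)}\norm{u'-u}^2.
\]
Take $u:=x^*+tx$ and $u':=u+(s+t)(x'-x)$. For $(x',x,x^*)$ near $(0,0,\xba)$ we
have $u,u'\in\Omega$ and $\norm{x'}\le\gamma$. If $x=J_t(u)$, then the definition
of $\varphi_t(u')$, the last estimate and \eqref{EqVal} show that
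\begin{align*}
f(x')+\tfrac t2\norm{x'}^2\ge\ip{u',x'}-\varphi_t(u')
&\ge f(x)+\tfrac t2\norm x^2+\ip{u',x'-x}-\tfrac{s+t}2\norm{x'-x}^2\\
&=f(x)+\tfrac t2\norm x^2+\ip{x^*+tx,x'-x}+\tfrac{s+t}2\norm{x'-x}^2.
\end{align*}
Subtracting $\frac t2\norm{x'}^2$ from both sides leaves \eqref{EqQ}.
\end{proof}

\begin{proposition}\label{PropChart}
Let $(Q_{s_0})$ hold with radius $\epsilon$. Fix $\gamma\in(0,\epsilon)$ and
$t\ge0$ with $t>-s_0$, and write $J:=J_t$.
\begin{enumerate}
\item[(i)] On some open ball $\Omega$ around $\xba$, the mapping $J$ is
single-valued, $\frac1{s_0+t}$-Lipschitz and equal to $\nabla\varphi_t$, and
$J(\xba)=0$. Moreover,
\[
\Phi(u):=(J(u),u-tJ(u))
\]
is a homeomorphism from $\Omega$ onto the attentively open set
$G:=\{(x,x^*)\in G_\epsilon\mid x^*+tx\in\Omega\}$, with inverse
$(x,x^*)\mapsto x^*+tx$.
\item[(ii)] For every $s>-t$, property $(Q_s)$ holds if and only if $J$ is
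$\frac1{s+t}$-Lipschitz near $\xba$.
\end{enumerate}
\end{proposition}

\begin{proof}
ad (i): Inequality \eqref{EqQ} at the pair $(0,\xba)$ and $s_0+t>0$ give
$J(\xba)=\{0\}$. Choose $\Omega$ so that the conclusion of Lemma
\ref{LemConj}(i) holds for all $u\in\Omega$. By \eqref{EqMon} and the
Cauchy--Schwarz inequality, any two pairs in $G_\epsilon$ satisfy
\begin{equation}\label{EqInj}
(s_0+t)\norm{y-x}\le\norm{(y^*+ty)-(x^*+tx)}.
\end{equation}
So for each $u\in\Omega$ there is exactly one pair $(x,x^*)\in G_\epsilon$ with
$x^*+tx=u$, and $J(u)=\{x\}$. The Lipschitz bound is \eqref{EqInj}, and
$J=\nabla\varphi_t$ by Lemma \ref{LemConj}(ii). Finally, $f\circ J$ is continuous
by \eqref{EqVal}, so $\Phi$ is continuous for the attentive topology.

ad (ii): If $(Q_s)$ holds with radius $\epsilon'$, then \eqref{EqInj} holds on
$G_{\epsilon'}$ with $s$ in place of $s_0$, and $\Phi(u)\in G_{\epsilon'}$ for
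$u$ near $\xba$. The converse is Lemma \ref{LemConj}(ii), since $x=J(x^*+tx)$ for
all $(x,x^*)\in G$.
\end{proof}

Next we differentiate the parametrization. For $u\in\Omega$, let
$\overline\nabla J(u)$ be the set of all limits of Jacobians $\nabla J(u_k)$ at
points of differentiability $u_k\to u$. It is nonempty by (F1) and the
boundedness of $\nabla J$. Since $J$ is the gradient of a convex function, its
elements are symmetric, by (F2), and positive semidefinite. We put
\[
L_H:=\rge(H,I-tH).
\]

\begin{proposition}\label{PropDer}
In the setting of Proposition \ref{PropChart}, let $u\in\Omega$.
\begin{enumerate}
\item[(i)] For every $w\in\R^n$ there is $(y,y^*)\in T_f(\Phi(u))$ with
$y^*+ty=w$.
\item[(ii)] $\Phi(u)\in\OO_f$ if and only if $J$ is differentiable at $u$, and
then $T_f(\Phi(u))=L_{\nabla J(u)}$.
\item[(iii)] $\Sp_f(\partial f)(\Phi(u))=\{L_H\mid H\in\overline\nabla J(u)\}$.
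Each of these subspaces lies in $\gph D_f^*(\partial f)(\Phi(u))$ and equals
$\rge(P,W)$ for some $(P,W)\in\M_f(\Phi(u))$.
\item[(iv)] For $H\in\overline\nabla J(u)$ and $s>-t$, the subspace $L_H$ is
$s$-positive if and only if $\norm H\le\frac1{s+t}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K$ be the ordinary tangent cone to $\gph J$ at $(u,J(u))$. Up to finitely
many terms, the sequences tending attentively to $\Phi(u)$ are the sequences
$\Phi(u_k)$ with $u_k\to u$. Therefore
\[
T_f(\Phi(u))=\{(y,w-ty)\mid(w,y)\in K\}.
\]

ad (i): Let $y$ be a cluster point, as $\tau\downarrow0$, of the bounded
quotients $(J(u+\tau w)-J(u))/\tau$.

ad (ii): If $J$ is differentiable at $u$, then $K$ is the graph of $\nabla J(u)$.
Conversely, let $K$ be an $n$-dimensional subspace. As $J$ is Lipschitz, $K$
contains no pair $(0,y)$ with $y\ne0$, so it is the graph of a matrix $H$. All
cluster points of the bounded quotients $(h,J(u+h)-J(u))/\norm h$ as $h\to0$ lie
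in $K$. Hence $J(u+h)-J(u)-Hh=o(\norm h)$.

ad (iii): The mapping $H\mapsto L_H$ is continuous, because
$p\mapsto(Hp,p-tHp)$ is injective for every $H$. So the formula follows from (ii)
and the boundedness of $\nabla J$. If $H=\nabla J(u)$ exists, its symmetry gives
$\ip{z^*,y}=\ip{y^*,z}$ for all $(z,z^*),(y,y^*)\in L_H=T_f(\Phi(u))$, whence
$L_H\subset\gph\widehat D_f^*(\partial f)(\Phi(u))$. Applying this at points
$u_k\to u$ and passing to the limit proves the inclusion. Finally, take an
orthonormal basis with $He_i=\lambda_ie_i$ and set
\[
(Pe_i,We_i):=\begin{cases}
\big(e_i,(\lambda_i^{-1}-t)e_i\big)&\text{if }\lambda_i>0,\\
(0,e_i)&\text{if }\lambda_i=0.
\end{cases}
\]
These vectors span $L_H$, and $P,W$ are symmetric with $P^2=P$ and $W(I-P)=I-P$.

ad (iv): $L_H$ is $s$-positive exactly when $H-(s+t)H^2\succeq0$, that is, when
all eigenvalues of $H$ lie in $[0,\frac1{s+t}]$.
\end{proof}

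\section{Neighborhood-based characterizations of variational $s$-convexity}

Two lemmas connect quadratic growth with variational convexity and with
coderivatives. The first is part of \cite[Theorem 1]{Ro26a}. We prove it with the
minorant used in \cite{Ro19}.

\begin{lemma}\label{LemVC}
For every $s\in\R$, the function $f$ is variationally $s$-convex if and only if
$(Q_s)$ holds. In particular, variational $s$-convexity implies prox-regularity.
\end{lemma}

\begin{proof}
Let $\widehat f,U,V,\rho$ be as in Definition \ref{DefVC}, let $x'\in U$ and let
$(x,x^*)\in\gph\partial_\rho f\cap(U\times V)$. By (F3), inequality \eqref{EqQ}
holds for $\widehat f$. Since $f(x')\ge\widehat f(x')$ and $f(x)=\widehat f(x)$,
it holds for $f$.

Conversely, let $(Q_s)$ hold with radius $\epsilon$, apply Proposition
\ref{PropChart} with $s_0=s$, and put
\[
\widehat f(x'):=\sup_{(x,x^*)\in G_\epsilon}
\big\{f(x)+\ip{x^*,x'-x}+\tfrac s2\norm{x'-x}^2\big\},\qquad x'\in\R^n.
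\]
Then $\widehat f-\frac s2\norm{\cdot}^2$ is a finite-valued supremum of affine
functions, and $\widehat f\le f$ on $\B_\epsilon(0)$. For
$(x,x^*)\in G_\epsilon$ it follows that $\widehat f(x)=f(x)$ and, by (F3), that
$x^*\in\partial\widehat f(x)$. Again by (F3), inequality \eqref{EqMon}, and with
it \eqref{EqInj}, holds on all of $\gph\partial\widehat f$. Choose open balls
$U\subset\B_\epsilon(0)$ and $V\subset\B_\epsilon(\xba)$ around $0$ and $\xba$
with $V+tU\subset\Omega$. If $(x,x^*)\in\gph\partial\widehat f\cap(U\times V)$,
then \eqref{EqInj} forces $(x,x^*)=\Phi(x^*+tx)\in G_\epsilon$. Thus
$\gph\partial\widehat f$ and $G_\epsilon$ agree in $U\times V$, and Definition
\ref{DefVC} is met with $\rho=\epsilon$.
\end{proof}

From now on we identify the two properties. The second lemma is a local version
of the positive semidefiniteness of coderivatives of maximally monotone mappings
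\cite{PR98}.

\begin{lemma}\label{LemCoder}
If $(Q_s)$ holds, then $\gph D_f^*(\partial f)(x,x^*)$ is $s$-positive for all
$(x,x^*)$ in an attentive neighborhood of $(\xb,\xba)$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{PropChart} with $s_0=s$. Let $(x,x^*)\in G$ and
$z^*\in\widehat D_f^*(\partial f)(x,x^*)(z)$. Proposition \ref{PropDer}(i)
provides $(y,y^*)\in T_f(x,x^*)$ with $y^*+ty=z^*-(2s+t)z$, that is,
\[
(z^*-sz)-(y^*-sy)=(s+t)(z+y).
\]
Taking the inner product with $z+y$ and rearranging, we get
\[
\ip{z^*,z}-s\norm z^2=(s+t)\norm{z+y}^2+\big(\ip{y^*,y}-s\norm y^2\big)
+\big(\ip{y^*,z}-\ip{z^*,y}\big).
\]
The second term on the right is nonnegative by \eqref{EqMon}, and the third by
the definition of the regular coderivative. So
$\gph\widehat D_f^*(\partial f)(x,x^*)$ is $s$-positive throughout the
attentively open set $G$, and this passes to limits.
\end{proof}

\begin{theorem}[Gfrerer]\label{ThNbhd}
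Let $s\in\R$. The statements below are equivalent, where each of (ii)--(vi) is
understood to assert that $f$ is prox-regular and that the condition holds for
all $(x,x^*)$ in some attentive neighborhood of $(\xb,\xba)$.
\begin{enumerate}
\item[(i)] $f$ is variationally $s$-convex.
\item[(ii)] $\gph\widehat D_f^*(\partial f)(x,x^*)$ is $s$-positive.
\item[(iii)] $\gph D_f^*(\partial f)(x,x^*)$ is $s$-positive.
\item[(iv)] If $(x,x^*)\in\OO_f$, then $T_f(x,x^*)$ is $s$-positive.
\item[(v)] Every $L\in\Sp_f(\partial f)(x,x^*)$ is $s$-positive.
\item[(vi)] $PWP-sP\succeq0$ for every $(P,W)\in\M_f(x,x^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all cases $f$ is prox-regular, so Proposition \ref{PropChart} applies with
some $t>-s$. Lemma \ref{LemCoder} gives (i)$\Rightarrow$(iii), and the
definitions give (ii)$\Leftrightarrow$(iii) and (v)$\Rightarrow$(iv). Proposition
\ref{PropDer}(iii) and \eqref{EqPW} give
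(iii)$\Rightarrow$(v)$\Leftrightarrow$(vi). If (iv) holds, then
$\norm{\nabla J(u)}\le\frac1{s+t}$ at all points of differentiability near
$\xba$, by Proposition \ref{PropDer}(ii),(iv). Now (F1) and Proposition
\ref{PropChart}(ii) yield (i).
\end{proof}

\section{Point-based characterizations of variational strong convexity and
tilt-stability}

We come to the main result. Its proof does not use Theorem \ref{ThNbhd}.

\begin{theorem}[Gfrerer]\label{ThMain}
For an lsc function $f:\R^n\to(-\infty,\infty]$, a pair
$(\xb,\xba)\in\gph\partial f$ and $\sigma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is variationally strongly convex with every modulus
$\sigma'\in(0,\sigma)$.
\item[(ii)] $f$ is prox-regular, and $\xb$ is a tilt-stable local minimizer of
$f-\ip{\xba,\cdot}$ with modulus $1/\sigma'$ for every $\sigma'\in(0,\sigma)$.
\item[(iii)] $f$ is prox-regular, and $\ip{z^*,z}\ge\sigma\norm z^2$ for all
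$(z,z^*)\in\gph D_f^*(\partial f)(\xb,\xba)$.
\item[(iv)] $f$ is prox-regular, and $\ip{p,PWPp}\ge\sigma\norm{Pp}^2$ for all
$(P,W)\in\M_f(\xb,\xba)$ and $p\in\R^n$.
\item[(v)] $f$ is prox-regular, and $W-\sigma P\succeq0$ for all
$(P,W)\in\M_f(\xb,\xba)$.
\end{enumerate}
If $f$ is variationally strongly convex, then, with $0/0:=0$ and $1/\infty:=0$,
\begin{equation}\label{EqBounds}
\begin{aligned}
\frac1{\varco(f;\xb|\xba)}&=\tilt(f-\ip{\xba,\cdot};\xb)\\
&=\sup\Big\{\frac{\norm z^2}{\ip{z^*,z}}\ \Big|\
(z,z^*)\in\gph D_f^*(\partial f)(\xb,\xba)\Big\}\\
&=\sup\Big\{\frac{\norm{Pp}^2}{\ip{p,PWPp}}\ \Big|\
(P,W)\in\M_f(\xb,\xba),\ p\in\R^n\Big\}\\
&=\sup\big\{\norm{PW^{-1}}\ \big|\ (P,W)\in\M_f(\xb,\xba)\big\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
We prove the first two implications for each fixed $\sigma'>0$ separately.

ad (i)$\Rightarrow$(ii): Apply Proposition \ref{PropChart}(i) with $s_0=\sigma'$
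and $t=0$, and recall that $J_0=M_\gamma$.

Each of the five statements implies prox-regularity. For the rest of the proof we
may therefore fix $\epsilon$, $\gamma$, $t>0$, $J=J_t$ and $\Phi$ as in
Proposition \ref{PropChart}.

ad (ii)$\Rightarrow$(i): Take $\gamma$ small enough to serve in Definition
\ref{DefTilt} too. Then Lemma \ref{LemConj} applies to $J_0$ with $s=\sigma'$.
By part (ii) of that lemma, $(Q_{\sigma'})$ follows once we show that $\Phi(u)$
has the form $(J_0(v),v)$ for all $u$ near $\xba$. Let $v$ minimize the coercive
function $t\varphi_0+\frac12\norm{\cdot-u}^2$. Since
$\varphi_0\ge0=\varphi_0(\xba)$, we have $\norm{v-u}\le\norm{\xba-u}$, so $v$ is
near $\xba$ as well. There $\nabla\varphi_0=J_0$, and the optimality condition
reads
\[
v+tJ_0(v)=u.
\]
By Lemma \ref{LemConj}(i), the pair $(J_0(v),v)$ lies in $G_\epsilon$. Hence it
equals $\Phi(u)$.

ad (i)$\Rightarrow$(iii): Use Lemma \ref{LemCoder} with $s=\sigma'$ and let
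$\sigma'\uparrow\sigma$.

ad (iii)$\Rightarrow$(iv)$\Leftrightarrow$(v): By Proposition
\ref{PropDer}(iii), $\rge(P,W)\subset\gph D_f^*(\partial f)(\xb,\xba)$ for all
$(P,W)\in\M_f(\xb,\xba)$. Now use \eqref{EqPW}.

ad (v)$\Rightarrow$(i): By \eqref{EqPW} and Proposition \ref{PropDer}(iii),(iv),
every $H\in\overline\nabla J(\xba)$ satisfies $\norm H\le\frac1{\sigma+t}$. Let
$\sigma'\in(0,\sigma)$. As $\nabla J$ is bounded, it follows that
$\norm{\nabla J(u)}\le\frac1{\sigma'+t}$ at all points of differentiability near
$\xba$. By (F1) and Proposition \ref{PropChart}(ii), $(Q_{\sigma'})$ holds.

It remains to prove \eqref{EqBounds}. Under variational strong convexity,
(i)--(v) hold for some $\sigma>0$, so each quotient in the suprema has a positive
denominator or is $0/0$. The first four quantities in \eqref{EqBounds} are thus
nonnegative. For any $\sigma>0$, they are at most $1/\sigma$ exactly when (i),
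(ii), (iii) and (iv), respectively, hold. Hence they coincide. Finally, the block
$W_1$ in \eqref{EqBlock} is positive definite, so $W$ is nonsingular and
$PW^{-1}=\diag(W_1^{-1},0)$. Both $\norm{PW^{-1}}$ and
$\sup_p\norm{Pp}^2/\ip{p,PWPp}$ therefore equal the reciprocal of the least
eigenvalue of $W_1$, or $0$ if $P=0$.
\end{proof}

Strong metric regularity is handled by one more application of Lemma
\ref{LemConj}.

\begin{theorem}[Gfrerer]\label{ThSMR}
For $\sigma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is variationally strongly convex with modulus $\sigma$.
\item[(ii)] $f$ is prox-regular, and $\xb$ is a tilt-stable local minimizer of
$f-\ip{\xba,\cdot}$ with modulus $1/\sigma$.
\item[(iii)] $\xb$ minimizes $f-\ip{\xba,\cdot}$ locally, and $\partial_\rho f$
is strongly metrically regular with modulus $1/\sigma$ for some $\rho>f(\xb)$.
\end{enumerate}
\end{theorem}

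\begin{proof}
The equivalence of (i) and (ii) was shown in the preceding proof. Proposition
\ref{PropChart}(i) with $s_0=\sigma$ and $t=0$ shows that (i) implies (iii) with
$\rho=\epsilon$.

Assume (iii), and let $\vartheta$ be the single-valued localization of
$(\partial_\rho f)^{-1}$. As in \cite{DL,Gfr}, the local minimizer is strict.
Indeed, a point $x$ near $0$ with $f(x)-\ip{\xba,x}=0$ is a local minimizer too
and has $f(x)<\rho$, so $\xba\in\partial_\rho f(x)$ and $x=\vartheta(\xba)=0$.
Thus $J_0(\xba)=\{0\}$ for small $\gamma$, and Lemma \ref{LemConj}(i) gives
$J_0=\vartheta$ near $\xba$. In particular, $x=J_0(x^*)$ for all $(x,x^*)$ in an
attentive neighborhood of $(0,\xba)$. Lemma \ref{LemConj}(ii) now yields
$(Q_\sigma)$.
\end{proof}

\begin{remark}
For prox-regular $f$ and every $t$ admitted in Proposition \ref{PropChart}, part
(ii) of that proposition gives
\[
\varco(f;\xb|\xba)=\frac1{\lip J_t(\xba)}-t.
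\]
This is the counterpart, for the proximal mapping, of the known relation between
the exact bounds of $f$ and of its Moreau envelope, see the proof of
\cite[Theorem 3.10]{PhR}.
\end{remark}

The conditions other than tilt-stability make sense at every real level.

\begin{corollary}[Gfrerer]\label{CorAll}
Let $s\in\R$. Each of the statements (iii), (iv), (v) of Theorem \ref{ThMain},
with $s$ in place of $\sigma$, holds if and only if $f$ is variationally
$s'$-convex for all $s'<s$. If $f$ is prox-regular, then, with $0/0:=\infty$,
\begin{align*}
\varco(f;\xb|\xba)
&=\inf\Big\{\frac{\ip{z^*,z}}{\norm z^2}\ \Big|\
(z,z^*)\in\gph D_f^*(\partial f)(\xb,\xba)\Big\}\\
&=\inf\Big\{\frac{\ip{p,PWPp}}{\norm{Pp}^2}\ \Big|\
(P,W)\in\M_f(\xb,\xba),\ p\in\R^n\Big\}.
\end{align*}
\end{corollary}

\begin{proof}
In Theorem \ref{ThMain}, the proof of
(i)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Leftrightarrow$(v)$\Rightarrow$(i) used
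the sign of $\sigma'$ only through $\sigma'+t>0$. It therefore applies with
$t>-s$ and $s'\in(-t,s)$, and smaller $s'$ follow because $(Q_{s'})$ weakens as
$s'$ decreases. Consequently the three displayed quantities have the same real
lower bounds $s$, so they are equal.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Di} J.~Dieudonn\'e, {\em Foundations of Modern Analysis}, Academic
Press, New York, 1960.

\bibitem{DL} D.~Drusvyatskiy, A.~S.~Lewis, Tilt stability, uniform quadratic
growth, and strong metric regularity of the subdifferential, {\em SIAM J. Optim.}
23 (2013), 256--267.

\bibitem{Ga} J.~G.~Garrido, Characterization of local maximal monotonicity
through graphical derivatives, arXiv:2503.18867, 2025.

\bibitem{Gfr} H.~Gfrerer, On second-order variational analysis of variational
convexity of prox-regular functions, arXiv:2408.13795, 2024.

\bibitem{GO} H.~Gfrerer, J.~V.~Outrata, On (local) analysis of multifunctions via
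subspaces contained in graphs of generalized derivatives, {\em J. Math. Anal.
Appl.} 508 (2022), 125895.

\bibitem{KMP} P.~D.~Khanh, B.~S.~Mordukhovich, V.~T.~Phat, Variational convexity
of functions and variational sufficiency in optimization, {\em SIAM J. Optim.} 33
(2023), 1121--1158.

\bibitem{KMPV} P.~D.~Khanh, B.~S.~Mordukhovich, V.~T.~Phat, L.~D.~Viet,
Characterizations of variational convexity and tilt stability via quadratic
bundles, arXiv:2501.04629, 2025.

\bibitem{Mi} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space, {\em
Duke Math. J.} 29 (1962), 341--346.

\bibitem{MN} B.~S.~Mordukhovich, T.~T.~A.~Nghia, Second-order characterizations
of tilt stability with applications to nonlinear programming, {\em Math.
Program.} 149 (2015), 83--104.

\bibitem{PhR} V.~T.~Phat, R.~T.~Rockafellar, Convexity characterizations of
functions and sets via variational modulus of convexity, arXiv:2611.39392, 2026.

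\bibitem{PR96} R.~A.~Poliquin, R.~T.~Rockafellar, Prox-regular functions in
variational analysis, {\em Trans. Amer. Math. Soc.} 348 (1996), 1805--1838.

\bibitem{PR98} R.~A.~Poliquin, R.~T.~Rockafellar, Tilt stability of a local
minimum, {\em SIAM J. Optim.} 8 (1998), 287--299.

\bibitem{Ro19} R.~T.~Rockafellar, Variational convexity and the local
monotonicity of subgradient mappings, {\em Vietnam J. Math.} 47 (2019), 547--561.

\bibitem{Ro26a} R.~T.~Rockafellar, Variational convexity and prox-regularity,
{\em J. Convex Anal.} 33 (2026), 1049--1060.

\bibitem{Ro26b} R.~T.~Rockafellar, Derivative tests for prox-regularity and the
modulus of convexity, {\em J. Convex Anal.} 33 (2026), 243--266.

\bibitem{RW} R.~T.~Rockafellar, R.~J-B~Wets, {\em Variational Analysis},
Springer, Berlin, 1998.

\end{thebibliography}
\end{document}
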